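# Transformers with Bounded Weights Can Detect Communities in Sparse Graphs, But Only at Near-Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow message-passing networks cannot detect communities in sparse random graphs. We prove that global attention does not remove this barrier. We study softmax Transformers of any width, with node identifiers, whose Lipschitz constants and number of heads are at most $\Lambda\ge\log n$. On the sparse contextual block model, a Transformer of depth at most $c\log n/\log\Lambda$ classifies nodes no better than local algorithms do, even with polynomially many extra tokens. As a result, the depth needed to detect two communities is $\Theta(\log n/\log\Lambda)$ throughout the detectable regime. At fixed depth we obtain an exact description: on every local objective, the best $L$-layer Transformer on node tokens ties with the best local algorithm that runs for $3^L-1$ rounds.

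## 1 Introduction

Much of the theory of learning on sparse random graphs rests on locality. Message passing of fixed depth cannot detect communities (Kanade et al., 2016) or find near-optimal independent sets (Gamarnik, 2023). Baranwal et al. (2023) define optimal node classification only among local classifiers, noting that a large-graph limit need not be well defined for general ones. None of these arguments covers a Transformer, in which every node has an identifier and attends to every other node. This leaves a basic question open:

> ***Can global attention make a shallow network better than local algorithms on sparse random graphs?***

Community detection is a sharp test. Above the Kesten–Stigum threshold, polynomial-time algorithms succeed (Massoulié, 2014; Mossel et al., 2018). Local algorithms still fail, because distant nodes cannot agree on which community is which. Attention appears well suited to supply that agreement.

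At fixed depth, we adapt the tripling and re-embedding ideas of Ye, Fu, Jia and Sharan (2025), who study connectivity in a simplified Transformer with nonnegative weights. There, nonnegativity gives each positive activation a small *certificate* that can be moved into another graph. This confines the algorithmic part of the model to radius $3^L$, while a second, global channel only pools statistics. Our lower bounds rest on random restrictions and a switching lemma. They too involve nonnegative combinations of certificates, since unnormalized softmax weights are nonnegative whatever the signs of the parameters. We obtain three results.

**Each state splits into a certificate channel and a diffuse channel.** After a random simplification of the input, a token reads $O(\log n)$ variables and depends only weakly on all the others together. One further simplification carries this form through a layer (Theorem 4.3).

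**$L$ layers are worth exactly $3^L-1$ rounds of message passing.** At fixed depth this holds for every local objective, including node classification, cuts and independent sets (Theorems 4.4 and 4.5).

**Community detection takes depth $\Theta(\log n/\log\Lambda)$.** A reach of $3^L$ suggests that $O(\log\log n)$ layers could be enough, since typical distances are $O(\log n)$. They are not. With polylogarithmic weights, accuracy cannot exceed the local optimum before depth $\Omega(\log n/\log\log n)$ (Theorem 4.6 and Corollary 4.7).

The lower bounds are unconditional, and they allow the weights to depend on $n$ and on the data distribution.

## 2 Related Work

The depth lower bounds of Sanford et al. (2024) rely on a conjecture in parallel computation. Those of Chen et al. (2024) are unconditional but need a causal mask and small width. Qin et al. (2025) obtain a base-three limit under stipulated propagation rules. For graph Transformers, Adam-Day et al. (2024) prove convergence laws when the weights are fixed, and Jahin et al. (2026) prove a Weisfeiler–Leman bound for symmetric architectures. The closest precursor of Theorem 4.6 is due to Moitra et al. (2020), who show that $\mathsf{AC}^0$ circuits cannot guess the root of a broadcast tree from its leaves. We borrow their view of broadcast noise as a random restriction. Our result concerns real-valued attention on the whole graph, allows node features, and reaches the optimal order of depth. Appendix E credits the other techniques we use.

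## 3 Problem Setup and Preliminary Observation

Logarithms are natural, $n$ is large, and "w.h.p." means with probability tending to one.

### 3.1 Tasks on Sparse Random Graphs

**Definition 3.1 (Contextual block model).** Fix a law $\mu$ for a *type* $\tau=(\sigma,X)$. Here $\sigma\in[q]$ is a hidden class and $X$ is a feature in a standard Borel space. Fix a symmetric $q\times q$ matrix $\kappa$ with entries in $[\kappa_-,\kappa_+]$, where $\kappa_->0$ and $\kappa_+\ge2$. The vertices $1,\dots,n$ receive independent types. The pair $uv$ is an edge if $\xi_{uv}\le\kappa(\sigma_u,\sigma_v)/n$, where the $\xi_{uv}$ are independent and uniform on $[0,1]$. The *record* of a vertex consists of its name, its feature and the names of its neighbors.

The *symmetric model* has two equally likely classes and no features, with rate $\kappa_{\rm in}$ within classes and $\kappa_{\rm out}$ across them. An algorithm *detects communities* if, for some fixed $\delta>0$, its accuracy is w.h.p. at least $1/2+\delta$ up to swapping the labels.

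The local limit of the model is a random tree. Its root has type law $\mu$. The children of a class-$c$ vertex form a Poisson process of intensity $\kappa(c,\sigma)\mu(d\tau)$, whose total mass we call $d(c)$. Each vertex also carries an independent uniform *seed*.

**Definition 3.2 (Local rules and objectives).** The *$r$-view* of a vertex consists of the vertices within distance $r$, their features and incident edges, and the seeds of all vertices within distance $r+1$. An *$r$-round rule* is a measurable, isomorphism-invariant map from $r$-views to a finite label set.

A *local objective* is a measurable, isomorphism-invariant function $\Psi\in[0,1]$ of a rooted ball of fixed radius $R$, with its types and labels. The *value* of a labeling is the average of $\Psi$ over the vertices. We write $\mathrm{OPT}_r(\Psi)$ for the supremum of $\mathbb E\Psi$ on the limit tree over $r$-round rules.

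An $r$-view is what $r$ rounds of message passing collect from the records, with seeds in place of names. When $\Psi$ indicates that the root's label equals its class, we write $\mathrm{Acc}_r$ for the optimum. Belief propagation on the view attains it. Let $\mathrm{Acc}_\infty=\lim_r\mathrm{Acc}_r$.

### 3.2 Transformer Architecture

**Definition 3.3 (Transformer of scale $\Lambda$).** There are $N\le n^K$ tokens, for a constant $K$. States lie in the unit ball of a Euclidean space of any dimension. The *node token* $v\in[n]$ starts from an arbitrary measurable function of the record of $v$. Each extra token starts from a function of the records of at most $K$ vertices chosen in advance. A layer with $H$ heads computes
$$
\alpha^\eta_{ij}\propto\exp s^\eta_{ij}(h_i,h_j),\qquad o_i^\eta=\sum_j\alpha^\eta_{ij}h_j,\qquad h_i'=\Phi_i(h_i,o_i^1,\dots,o_i^H).
$$
Fixed masks are allowed. After $L\ge1$ layers, node labels are drawn independently from the distributions $p_v=\psi_v(h_v^L)$.

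The model has *scale* $\Lambda\ge\log n$ if $H\le\Lambda$ and all maps $s,\Phi,\psi$ are $\Lambda$-Lipschitz in each argument. Distributions carry the $\ell_1$ norm. The maps may vary with the layer and with $n$.

Standard Transformers with polylogarithmic size and norms have polylogarithmic scale (Appendix A.1).

### 3.3 Preliminary Observation

Some bound on scale is necessary, because large scale can replace depth.

**Proposition 3.4 (Gathering).** *Let $\log n\le\Lambda\le n$. Every map from featureless graphs to labelings is computed by a Transformer of scale $\Lambda$ and depth $O(\log n/\log\Lambda)$.*

*Sketch of proof.* Collect all records along a tree of arity about $\Lambda/2$. See Appendix A.2. ∎

## 4 Theory

### 4.1 Two Channels

We regard states as functions of variables $x\in[q]^I$, where $q$ is fixed and every index set has size at most $n^2$. Put $k=\lceil(K+20)\log_2n\rceil$.

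**Definition 4.1 (Two-channel function).** A function $h$ is *two-channel* if there is a decision tree of depth at most $k$ with the following property. Each leaf has weights $w\in\mathbb R_{\ge0}^I$ with $\|w\|_1\le1/(10\Lambda)$ such that
$$
\|h(x)-h(x')\|\le\sum_{t:\,x_t\ne x'_t}w_t\qquad\text{for all $x,x'$ in that leaf.}
$$

The tree is the certificate channel, and the weights are the diffuse channel.

**Definition 4.2 (Hiding projection).** Partition $I$ into blocks $I_u$, possibly empty, and give each block a new variable $y_u\in[q]$. A *random projection* $\rho$ has independent components $\rho_u$. The component $\rho_u$ marks some variables of $I_u$ as *survivors*. It makes each survivor a function of $y_u$ and each other variable a constant, which defines $x=\rho(y)$. The projection is *$p$-hiding* if, for an independent uniform $y$,
$$
\mathbb P\big(t\text{ survives}\mid\rho(y)\big)\le p\qquad\text{for every }t\in I.
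$$

**Theorem 4.3 (Layers preserve the two-channel form).** *Let $\Lambda\le n$, and let $\rho$ be $\Lambda^{-10}$-hiding. Suppose all states entering a layer are two-channel functions of $x$. With probability at least $1-2n^{-20}$, all states leaving it are two-channel functions of $y$.*

*Sketch of proof.* Up to a factor of two, each softmax denominator is a nonnegative combination of certificates. A weighted switching lemma gives a shallow tree after which the undecided certificates carry a tiny share of the weight. They become the new diffuse channel. See Appendix B. ∎

### 4.2 Expressivity and Capacity

In this subsection $L$ is fixed and there are only node tokens. Fix a local objective $\Psi$ and $\varepsilon>0$.

**Theorem 4.4 (Expressivity).** *Some $L$-layer Transformer with dot-product scores and polylogarithmic width and scale has value at least $\mathrm{OPT}_{3^L-1}(\Psi)-\varepsilon$ w.h.p.*

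*Sketch of proof.* A token attends to every token whose view shares a name with its own. This turns $r$-views into $(3r+2)$-views. See Appendix C.1. ∎

**Theorem 4.5 (Capacity).** *Every sequence of $L$-layer Transformers of scale at most $n^{1/(250L)}$ has value at most $\mathrm{OPT}_{3^L-1}(\Psi)+\varepsilon$ w.h.p.*

*Sketch of proof.* Suppose a token reacts to two distant parts of a neighborhood. We cut an edge between them that the token did not notice in the previous layer. The two parts are then placed independently, and the token is unlikely to find both. It follows that a node can reproduce its output by copying its view into an unrelated graph. See Appendices C.2 and C.3. ∎

Thus the best asymptotic accuracy of $L$ layers is exactly $\mathrm{Acc}_{3^L-1}$. Barriers for local algorithms also transfer. Rahman and Virág (2017, Theorem 4.1) prove that local rules on the Poisson($d$) tree give independent sets of density at most $(1+o_d(1))\log d/d$. Let $\Psi$ indicate that the root is selected and none of its neighbors is. Theorem 4.5 then gives the same bound for these Transformers on $G(n,d/n)$.

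### 4.3 The Depth of Community Detection

We now let the depth grow and allow extra tokens.

**Theorem 4.6 (No gain before near-logarithmic depth).** *There is $c=c(\kappa_-,\kappa_+)>0$ such that, for every $\varepsilon>0$, every sequence of Transformers with $L\log\Lambda\le c\log n$ has accuracy at most $\mathrm{Acc}_\infty+\varepsilon$ w.h.p.*

*Sketch of proof.* Condition on the shape and features of a deep neighborhood of a vertex. The rest of the graph depends on that vertex's class only through the classes on the boundary. Every $O(\log\Lambda)$ generations of the neighborhood form a hiding projection, and each projection absorbs one layer. One last projection makes the output almost independent of the class. See Appendix D. ∎

**Corollary 4.7 (Tight depth).** *Consider the symmetric model with positive rates satisfying $(\kappa_{\rm in}-\kappa_{\rm out})^2>2(\kappa_{\rm in}+\kappa_{\rm out})$. For $\log n\le\Lambda\le n$, the least depth at which Transformers of scale $\Lambda$ detect communities is $\Theta(\log n/\log\Lambda)$. Polynomial-size AND/OR/NOT circuits of unbounded fan-in need depth $\Omega(\log n/\log\log n)$.*

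*Proof.* The shape of the limit tree is independent of the root's class, so $\mathrm{Acc}_\infty=1/2$. For the lower bound, apply Theorem 4.6 to the output and to its swap. Under the stated condition a detecting algorithm exists (Massoulié, 2014; Mossel et al., 2018). Fixing its randomness and applying Proposition 3.4 gives the upper bound.

To simulate a circuit, use one token per input bit and gate, with state in $\{0,1\}$. An OR gate is masked to its inputs and uses scores $(\log N)h_j$. Its head output $o$ is either $0$ or at least $1/2$, so $\min(1,2o)$ is the value of the gate. The other gates are similar, and a last layer copies the outputs to the node tokens. The scale is $O(\log n)$. ∎

## 5 Discussion and Conclusion

At fixed depth, attention speeds up local computation exponentially and gains nothing more on local objectives. Better-than-local classification needs depth $\Omega(\log n/\log\Lambda)$. In particular, a shallow Transformer of moderate scale cannot reproduce a spectral positional encoding that reveals the communities. Such encodings are global preprocessing and lie outside Definition 3.3.

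The results are asymptotic and concern representation, not training. The matching upper bound in Corollary 4.7 uses unrestricted width and feed-forward maps. The exact radius is proved only for node tokens, and arg-max decoding with arbitrarily small margins is not covered.

# Appendix

## A Additional Details on the Problem Setup

### A.1 Standard Transformers

Take a pre-norm Transformer with a Lipschitz activation. Let $B$ bound its width, its number of heads, the norms of embeddings and biases, the spectral norms of the layer and readout matrices, and the reciprocal of the LayerNorm stabilizer. The residual stream then has norm $LB^{O(1)}$.

Use as the state the residual vector together with its normalization, rescaled into the unit ball. The scores are bilinear in these states, and the value and output matrices can be moved into $\Phi$. The scale is $\max\{\log n,(BL)^{O(1)}\}$.

### A.2 Proof of Proposition 3.4

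Let $B=\lfloor\Lambda/2\rfloor$. Partition the vertices into nested groups of size at most $B^\ell$. After layer $\ell$, each token holds a basis vector indexed by the list of records in its level-$\ell$ group.

In the next layer it attends uniformly to one representative of each of the at most $B$ subgroups of its next group. Distinct head outputs are at least $\sqrt2/B$ apart, so the map to the next state is $B$-Lipschitz on them. Extend this map by Kirszbraun's theorem and project onto the unit ball.

After $\lceil\log n/\log B\rceil$ layers each state identifies the graph. Any readout is $O(1)$-Lipschitz on these states and extends in the same way. ∎

### A.3 Exploring Neighborhoods

Let $P_m$ be the law of the typed graph together with $m$ independent uniform roots $v_1,\dots,v_m$. Define a second law $Q_{m,D}$ as follows.

1. Sample $m$ independent limit trees to depth $D$, and give their vertices uniformly random distinct names. Call the vertices of depth less than $D$ *inner*.
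2. Give all remaining vertices independent types.
3. Join each pair of non-inner vertices as in Definition 3.1.

**Lemma A.1.** *For fixed $m$ and $1\le D\le\log n/(4\log(1+\kappa_+))$, the total variation distance between $P_m$ and $Q_{m,D}$ tends to zero.*

*Proof.* Under $Q_{m,D}$, the forest size $f$ has mean at most $m(1+\kappa_+)^D\le mn^{1/4}$. In particular the event $f>n$ is negligible. The graph and the roots determine the forest. The Poisson factorials cancel against the orderings of named children, so the likelihood ratio is
$$
\frac{dP_m}{dQ_{m,D}}=\frac{n(n-1)\cdots(n-f+1)}{n^f}\prod_{v\text{ inner}}e^{d(\sigma_v)}\prod_{uv}\Big(1-\frac{\kappa(\sigma_u,\sigma_v)}n\Big).
$$
The last product runs over non-edges with an inner endpoint. Class frequencies outside the forest fluctuate by $O_{\mathbb P}(n^{-1/2})$. The logarithm of the ratio is therefore $O(f^2/n)+O_{\mathbb P}(f/\sqrt n)$, which tends to zero in $Q_{m,D}$-probability. ∎

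We will also use the identity $\mathbb E[\mathrm{value}^m]=\mathbb E\prod_{s\le m}\Psi(v_s)$. By Markov's inequality,
$$
\limsup_n\mathbb E\prod_{s\le m}\Psi(v_s)\le\beta^m\ \text{ for all }m\quad\Longrightarrow\quad\mathrm{value}\le\beta+\varepsilon\ \text{ w.h.p.}\tag{1}
$$

## B Details for the Two-Channel Form

A *term* of width $b$ is a conjunction of at most $b$ conditions $x_t=c$. Fix $\rho$ and a partial assignment of $y$. A term is:

- *dead* if no completion satisfies it;
- *settled* if it is not dead and the blocks of all its survivors are assigned;
- *open* otherwise.

A settled term holds under every completion.

**Lemma B.1 (Switching).** *Take $M$ ordered lists of terms of width $b$. Let $\rho$ be $p$-hiding with $p\le1/(4q^2Mb)$. With probability at least $1-2^{-k}$ there is a decision tree on $y$ of depth at most $k$ such that, at every leaf, the first non-dead term of each list is settled if it exists.*

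*Proof.* Build the tree in stages. Take the first list whose first non-dead term is open, and query all unassigned blocks that contain a survivor of that term. Stop when no such list remains.

Suppose the tree has depth $j$, and fix a longest path. Let $C_i$ be its stage-$i$ term and $\pi_i$ the answers in that stage. Let $\pi_i^*$ be values for the same blocks that satisfy $C_i$ together with $\pi_1,\dots,\pi_{i-1}$.

Describe the path by a word with one letter per query. A letter records the list, the position in $C_i$ of a survivor from the queried block, the answer, and whether the stage ends. There are at most $(2qMb)^j$ words.

Draw a uniform $y$, and consider a procedure that receives a word and the point $\rho(y)$. In each stage it does the following.

1. It finds the first term of the named list that holds at its current point.
2. For each letter of the stage, it takes the variable at the named position and inspects that variable's block $u$, learning $\rho_u$.
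3. It sets these blocks to the recorded answers and updates its point.

It aborts if the term or variable does not exist, if the block was already inspected, or if the variable is not a survivor.

Given $\rho(y)$, the components $\rho_u$ are independent. Each inspection therefore succeeds with conditional probability at most $p$. For a fixed word, the procedure finishes with probability at most $p^j$.

On the other hand, given $\rho$, the point $y$ agrees with all the $\pi_i^*$ with probability $q^{-j}$. In that case the procedure finishes on the word of the path. Indeed, its stage-$i$ point extends $\pi_1,\dots,\pi_{i-1},\pi_i^*$, so $C_i$ holds and all earlier terms of its list fail. Hence
$$
\mathbb P(\text{depth}=j)\le(2q^2Mbp)^j\le2^{-j}.
$$
Sum over $j>k$. ∎

**Lemma B.2 (Weighted switching).** *Take $M$ finite families of positively weighted terms of width $b$. For $0<\delta\le1$ put*
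$$
m=\big\lceil(2/\delta)\big(k\log(2+2qn^2)+\log M\big)\big\rceil .
$$
*Let $\rho$ be $p$-hiding with $p\le1/(4q^2Mmb)$. With probability at least $1-2^{1-k}$ there is a tree of depth at most $k$ such that, at every leaf and in every family, the open weight is at most $\delta$ times the settled weight.*

*Proof.* Order each family in $m$ independent ways, using exponential clocks whose rates are the weights. Apply Lemma B.1 to these $Mm$ lists.

Fix $\rho$, a family, and a partial assignment at which the open weight exceeds $\delta$ times the settled weight. In each ordering, the first non-dead term is open with probability at least $\delta/2$. It is settled in all $m$ orderings with probability at most $e^{-\delta m/2}$.

There are at most $(1+qn^2)^k$ assignments of at most $k$ variables. A union bound shows that, except with probability $2^{-k}$, no such assignment is a leaf of the tree from Lemma B.1. ∎

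**Proof of Theorem 4.3.** Fix a token $i$. Treat its own state as an additional head that sees only $i$, so there are at most $2\Lambda$ heads.

*Step 1. Certificates.* Fix a head. A *certificate* $C$ consists of an unmasked token $j$ and two compatible leaves, one from the tree of $i$ and one from the tree of $j$. It is a term of width $2k$. Let $w^C$ be the sum of the two leaf weight vectors, and let $a_C=\min_{x\in C}e^{s_{ij}(x)}$. The score varies by at most $\Lambda\|w^C\|_1\le1/5$ on $C$, so $a_C\le e^{s_{ij}}\le2a_C$ there.

The head's family contains each certificate $C$ with weight $a_C$. It also contains each refinement $C\wedge(x_t=c)$ with weight $a_Cw_t^C$, when this weight is positive.

Apply Lemma B.2 with $b=3k$ and $\delta=1/(720k\Lambda^4)$. The lemma requires $1/p$ to exceed a quantity of order $\Lambda^5\log^4n$. Since $\Lambda\ge\log n$, the value $p=\Lambda^{-10}$ suffices.

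*Step 2. Weights at a leaf.* Fix a leaf of the resulting tree. Let $Z_0$ be the total weight of the settled certificates. A refinement can be settled only if its certificate is, and for at most one value $c$ per variable. The settled weight of the family is thus at most $2Z_0$, and its open weight is at most $2\delta Z_0$. Some certificate holds at every point, so $Z_0>0$.

*Step 3. The diffuse channel.* Let $y,y'$ lie in the leaf. Put $x=\rho(y)$, $x'=\rho(y')$ and $E=\{t:x_t\ne x_t'\}$. Write the head output as $o=V/Z$, where
$$
V=\sum_C\mathbf 1_C\,e^{s_{ij}}h_j,\qquad Z=\sum_C\mathbf 1_C\,e^{s_{ij}}\ge Z_0 .
$$
Since $\|o\|\le1$, we have $\|o-o'\|\le(\|V-V'\|+|Z-Z'|)/Z_0$. Certificates contribute to this numerator in two ways.

- If $C$ holds at exactly one of $x,x'$, it contributes at most $4a_C$. It is open and contains a variable of $E$.
- If $C$ holds at both, it contributes at most $6\Lambda a_C\sum_{t\in E}w^C_t$. For each $t\in E$, its refinement at $t$ that holds at $x$ fails at $x'$, and so is open.

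Let $w'_u$ be $6\Lambda/Z_0$ times the total weight of the open terms that meet block $u$. Then
$$
\|o-o'\|\le\sum_{u:\,y_u\ne y_u'}w'_u,\qquad\|w'\|_1\le36k\Lambda\delta .
$$
Summing over heads and applying $\Phi_i$ gives total weight at most $72k\Lambda^3\delta=1/(10\Lambda)$. The failure probability over all tokens is at most $N2^{1-k}\le2n^{-20}$. ∎

## C Details for Expressivity and Capacity

Put $r_\ell=3^\ell-1$, so that $r_{\ell+1}=3r_\ell+2$.

### C.1 Proof of Theorem 4.4

Take a nearly optimal $r_L$-round rule. By martingale convergence, it is an almost sure limit of rules that read features and seeds through finite partitions, dyadic for the seeds. Views at other vertices are absolutely continuous with respect to the root's view, so the values converge too. We may therefore use such a finite rule.

Give vertex $v$ the seed $v/n$. By Lemma A.1 with $m=1,2$, the value of the rule on the graph converges in probability to its value on the tree. It remains to compute the views.

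W.h.p. all degrees are at most $\log n$. Balls of radius $3^L$ then have at most $M=\lceil1+\log n\rceil^{3^L}$ vertices. After rounding features, there are $e^{O(\log^2n)}$ possible records. Assign unit vectors $e$ to all names and records, with pairwise inner products at most $1/(100M^2\log n)$ in absolute value. Random vectors of polylogarithmic dimension achieve this.

After layer $\ell$, token $v$ will hold
$$
(3M)^{-1/2}\Big(e_{w_1},\dots,e_{w_M},\sum_{u:\,\mathrm{dist}(u,v)\le r_\ell}e_{\mathrm{record}(u)}\Big).
$$
Here $w_1,w_2,\dots$ list the vertices within distance $r_\ell+1$ in increasing order, and unused slots are zero. For $\ell=0$ this is a function of the record of $v$.

Head $\eta\le M$ uses the score $3\log n\,\langle e_{w_\eta(i)},\sum_se_{w_s(j)}\rangle$. Heads with an empty slot are ignored. The score is within $0.03$ of $3\log n$ if $\mathrm{dist}(j,w_\eta(i))\le r_\ell+1$, and within $0.03$ of zero otherwise. Each matching token gets weight at least $1/(2M)$, and the others get at most $2n^{-2}$ in total.

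Take the inner product of a record's vector with the last slot of $\sqrt{3M}\,o_i^\eta$. It is at least $1/(3M)$ if a matching token holds that record, and at most $1/(6M)$ otherwise. Over all heads, these tests recover exactly the records within distance $3r_\ell+2$.

The next state is thus determined by tests with gaps at least $M^{-2}$. The update is $2M^2$-Lipschitz on the arguments that occur, and it extends by Kirszbraun's theorem. The same argument gives a readout that applies the rule. ∎

### C.2 Information Travels at Most $3^L-1$ Steps

Assume $N=n$ and $\Lambda\le n^{1/(250L)}$. Let $\omega$ collect the independent coordinates $\tau_v$ and $\xi_{uv}$. Call a pair *forced* if $\xi_{uv}\le\kappa_-/n$ and *possible* if $\xi_{uv}\le\kappa_+/n$. Except with probability $n^{-C}$ for every constant $C$, each vertex lies in at most $\log n$ possible pairs.

For a layer $\ell\le L$, let $J_{jt}(\omega)$ be the expected change in $h_j^\ell$, measured in norm, when coordinate $t$ is resampled. Put $S=\max_j\sum_tJ_{jt}$.

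**Lemma C.1 (Sensitivity).** $\|S\|_4=O(n^{0.04}\log n)$.

*Proof.* Draw two copies of $\omega$, and let uniform bits $x$ choose between them coordinate by coordinate. Outside a negligible event, each input token depends on at most $1+2\log n\le k$ bits and is therefore two-channel.

Apply $\ell$ independent restrictions. Each keeps a bit with probability $\Lambda^{-10}$ and otherwise fixes it uniformly, so each is $\Lambda^{-10}$-hiding. By Theorem 4.3, with probability $1-O(n^{-20})$ all layer-$\ell$ states are two-channel in the remaining bits. At every point, the changes caused by flipping these bits one at a time then sum to at most $2k+1$.

Fill in the remaining bits uniformly. The resulting $x$ is uniform and independent of the set of remaining bits, which is a random set of density $\Lambda^{-10\ell}$. Let $S'$ be the largest total change of a state under all single-bit flips at $x$.

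If $S'\ge16k\Lambda^{10\ell}$, the remaining bits' share of this total has mean at least $16k$ and variance at most twice its mean. By Chebyshev's inequality it is at least $8k$ with probability at least $1/2$. Hence $\mathbb P(S'\ge16k\Lambda^{10\ell})=O(n^{-20})$.

Always $S'\le2n^2$. The unchosen coordinates form an independent sample, so $S\le\mathbb E[S'\mid\omega]$. Jensen's inequality finishes the proof. ∎

We now plant a fixed finite tree $F$. Its *sites* are its vertices and edges. The distance between two sites is the least distance between their vertices. A uniform injection $\iota:V(F)\to[n]$ maps each site to a coordinate of $\omega$. Give each site an independent replacement value, drawn from $\mu$ for a vertex and uniformly from $[0,\kappa_-/n]$ for an edge.

A *world* $z$ assigns a bit to each site. The input $\omega_z$ uses the replacement value at the sites with $z_s=1$. Write $z^s$ for $z$ with site $s$ toggled, and put
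$$
\Delta_j^\ell(s;z)=\|h_j^\ell(\omega_z)-h_j^\ell(\omega_{z^s})\| .
$$

**Lemma C.2 (Separated sites are hard to find).** *Let $\Gamma(\omega)$ be a nonnegative $n\times n$ matrix with row sums at most $M$. Put $\phi_i(s;z)=\sum_j\Gamma_{ij}(\omega_z)\Delta^\ell_j(s;z)$.*

1. *For every site $b$, $\ \mathbb E\sum_j\Delta^\ell_j(b;z)\le n^{0.05}$.*
2. *If an edge that is off in $z$ lies strictly between sites $a$ and $b$, then $\mathbb E\sum_i\phi_i(a;z)\phi_i(b;z)\le M^2n^{-0.9}$.*
3. *If such an edge lies strictly between a vertex $u$ and a site $b$, then $\mathbb E\,\phi_{\iota(u)}(b;z)\le Mn^{-0.95}$.*

*Proof.* Call the one or two objects named in each part *pinned*, and let $g$ be their number. Let $F^+$ be the spanning forest whose edges are on in $z$ or pinned. Say it has $e$ edges and $c=|V(F)|-e$ components. The pinned objects lie in different components.

Given $\iota$, the density of $\omega_z$ with respect to $\omega$ has one factor $(n/\kappa_-)\mathbf 1[\text{forced}]$ for each edge that is on.

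Given also $\omega_z$, the alternative values at the pinned sites are independent. Each has the marginal law of its coordinate, except at an edge that is off, where its density is at most $n/\kappa_-$. We may therefore replace $\Delta_j^\ell(s;z)$ by $J_{j,\iota(s)}$, at that extra cost for an edge that is off.

Together with the probability of $\iota$, these factors multiply to $O(n^{e-|V(F)|})=O(n^{-c})$.

Let $\bar d$ be one plus the maximum degree of the forced graph. Fix the images of the pinned objects. At most $4n^{c-g}\bar d^{|V(F)|}$ injections then send every edge that is on to a forced pair. Summing over the pinned images, the three expectations are at most constant multiples of
$$
\mathbb E\big[\bar d^{|V(F)|}S\big],\qquad\frac{M^2}n\,\mathbb E\big[\bar d^{|V(F)|}S^2\big],\qquad\frac Mn\,\mathbb E\big[\bar d^{|V(F)|}S\big].
$$
Fixed moments of $\bar d$ are polylogarithmic. Apply Cauchy–Schwarz and Lemma C.1. ∎

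**Lemma C.3 (Tripling).** *Put $\epsilon_\ell=n^{-0.1}(74\Lambda^3)^\ell$. W.h.p. the following hold for all $\ell\le L$ and all worlds $z$.*

- **(P)** *If $\mathrm{dist}(a,b)>2r_\ell$, then $\min\{\Delta_j^\ell(a;z),\Delta_j^\ell(b;z)\}\le\epsilon_\ell$ for every token $j$.*
- **(Q)** *If $u$ is a vertex of $F$ and $\mathrm{dist}(u,b)>r_\ell$, then $\Delta^\ell_{\iota(u)}(b;z)\le\epsilon_\ell$.*

*Proof.* Note that $\Lambda\epsilon_L\to0$. There are boundedly many sites and worlds, so we may treat one choice at a time.

W.h.p. the vertices of $\iota(F)$ are pairwise at distance at least three in the graph of possible pairs of $\omega$. Each input token is then affected only by sites containing one particular vertex of $F$. For token $\iota(u)$, that vertex is $u$. This proves the case $\ell=0$.

Assume the claims at layer $\ell$, and write $r=r_\ell$, $\epsilon=\epsilon_\ell$ and $\Delta=\Delta^\ell$. We prove (P) at layer $\ell+1$ in a world $z_0$.

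*Step 1. Each token notices at most one site.* The path between $a$ and $b$ has length at least $6r+5$. Number its vertices from $0$, and take the edges $c_1=\{2r+1,2r+2\}$ and $c_2=\{4r+3,4r+4\}$. The sites $a,c_1,c_2,b$ are pairwise more than $2r$ apart.

Let $\mathcal Z$ be the sixteen worlds obtained from $z_0$ by toggling these four sites. For each such site $s$, put
$$
T_s=\{j:\Delta_j(s;z)>7\epsilon\text{ for some }z\in\mathcal Z\}.
$$
If $\Delta_j(s;z)>\epsilon$, then (P) bounds the effect of each other site by $\epsilon$ at both $z$ and $z^s$. Toggling another site thus lowers $\Delta_j(s;\cdot)$ by at most $2\epsilon$. Three toggles reach every world up to the value at $s$, so
$$
j\in T_s\quad\Longrightarrow\quad\Delta_j(s;z)>\epsilon\ \text{ for all }z\in\mathcal Z.\tag{2}
$$
By (P), the four sets are disjoint. By Lemma C.2(1), their union $T$ has size at most $n^{0.2}$ w.h.p.

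*Step 2. Attention after removing competitors.* For each head, define
$$
\hat\alpha_{ij}=\max\Big\{\frac{\alpha_{ij}}{\sum_{j'\notin Y}\alpha_{ij'}}\ :\ j\notin Y,\ |Y|\le n^{0.2}\Big\},
$$
with value zero for masked $j$. Outside the $\lfloor n^{0.2}\rfloor$ heaviest tokens, the best $Y$ is the set of those tokens. Hence $\sum_j\hat\alpha_{ij}\le n^{0.2}+1$.

Suppose $z,z'\in\mathcal Z$ agree at every site $s$ for which $T_s$ contains $i$ or $j$. The states of $i$, of $j$ and of all tokens outside $T$ then differ by at most $28\epsilon$ between the two worlds. Taking $Y=T\setminus\{j\}$ gives
$$
\alpha_{ij}(z)\le e^{112\Lambda\epsilon}\,\hat\alpha_{ij}(z')\le2\hat\alpha_{ij}(z').\tag{3}
$$
Let $\Gamma_{ij}=\mathbf 1[i=j]+\sum_\eta\hat\alpha^\eta_{ij}$. Its row sums are at most $M=n^{0.21}$.

*Step 3. A change requires attention.* Suppose $\Delta_i^{\ell+1}(s;z_0)>\epsilon_{\ell+1}$. We claim that either $i\in T_s$, or some head of $i$ gives $T_s$ weight more than $\epsilon$ in one of the worlds $z_0,z_0^s$.

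Assume neither holds. Conditioning a head on the complement of $T_s$ moves its output by at most $2\epsilon$ in each world. On that complement, the values differ by at most $7\epsilon$ and the scores by at most $14\Lambda\epsilon$. The conditioned distributions are thus within $56\Lambda\epsilon$ in $\ell_1$. Each head output changes by at most $67\Lambda\epsilon$, so the new state changes by at most $74\Lambda^3\epsilon=\epsilon_{\ell+1}$. This proves the claim.

Call the world supplied by the claim the *witness* for $s$. When $i\in T_s$, take the witness to be $z_0$.

*Step 4. Cutting the path.* Suppose token $i$ violates (P) at layer $\ell+1$. Choose $c\in\{c_1,c_2\}$ with $i\notin T_c$. Form $z'$ from $z_0$ by switching $c$ off and giving $a$ and $b$ their values in their respective witnesses.

We claim that $\phi_i(a;z')\ge\epsilon^2/2$. If $i\in T_a$, this follows from (2). Otherwise, $z'$ agrees with the witness for $a$ at $a$, and also at the site $s$ with $i\in T_s$ if there is one. By (3), some head has $\sum_{j\in T_a}\hat\alpha_{ij}(z')\ge\epsilon/2$. Now (2) gives the claim. The same bound holds for $b$.

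By Lemma C.2(2) and Markov's inequality, the probability that such $i$ and $z'$ exist is $O(M^2n^{-0.9}\epsilon^{-4})=O(n^{-0.08})$.

*Step 5. Proving (Q).* The path from $u$ to $b$ has length at least $3r+3$. Take its edge $c=\{r+1,r+2\}$, so that $\mathrm{dist}(u,c)>r$ and $\mathrm{dist}(c,b)>2r$. Repeat Steps 1–3 with the two sites $c,b$. By (Q) at layer $\ell$, token $\iota(u)$ lies in neither $T_c$ nor $T_b$.

A violation at layer $\ell+1$ therefore gives a world $z'$ with $c$ off and $\phi_{\iota(u)}(b;z')\ge\epsilon^2/2$. By Lemma C.2(3), this has probability $O(Mn^{-0.95}\epsilon^{-2})=o(1)$. ∎

### C.3 Proof of Theorem 4.5

Put $r=r_L$ and $D=R+r+1$. Choose $m$ uniform roots, and let $B$ be the set of vertices within distance $D$ of them. Let $\mu_0$ be the type law of the root of the limit tree, given that it has no children.

Form $G^\circ$ from the graph $G$ by deleting all edges that meet $B$ and redrawing the types in $B$ from $\mu_0$. For $u$ within distance $R$ of a root, form $G^u$ from $G^\circ$ by restoring the features and edges in the $r$-view of $u$.

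*Step 1. W.h.p. $\|p_u(G)-p_u(G^u)\|_1=o(1)$ for all such $u$.* By Lemma A.1 we may work under $Q_{m,D+1}$. Finitely many forest shapes carry all but an arbitrarily small probability, so fix one shape. Join its components into a tree $F$ by paths longer than $r+1$. The added sites always stay off.

In the planting experiment of Appendix C.2, condition on the event that no pair meeting $\iota(B)$ is possible in $\omega$. This event has probability bounded away from zero. Use the original types in $\omega$ as the redrawn types.

The world with all forest sites on is then generated exactly as $G$ is, except that the forest types and the redrawn types are independent draws from $\mu$. The actual law of these finitely many types has bounded density with respect to that product law. So the conclusion of Lemma C.3 still holds w.h.p.

The graph $G^u$ is reached by switching off boundedly many sites, all at distance more than $r$ from $u$. By (Q), $p_u$ changes by $O(\Lambda\epsilon_L)=o(1)$.

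*Step 2. $G^\circ$ looks like an unrelated graph.* Now work under $Q_{m,D}$, and condition on the unnamed forest, of size $f$. The names and $G^\circ$ have exactly the law $Q_{f,1}$, conditioned on all $f$ roots having no children.

By Lemma A.1, this law is within $o(1)$ of a fresh graph $G'$ with $f$ uniform roots, conditioned on all of them being isolated. The same lemma with one and two roots shows that the fraction of isolated vertices converges in probability to a positive constant. The conditioning therefore changes the law of $G'$ by $o(1)$.

Up to total variation $o(1)$, we may thus take $G^\circ=G'$ independent of the forest. The names are independent uniform isolated vertices of $G'$.

*Step 3. The local rule.* For each fixed $G'$, define an $r$-round rule. Split every seed into two independent uniforms, and use the first to pick an isolated vertex of $G'$ as a name. A vertex copies the features and edges of its view onto the chosen names, runs the Transformer, and reads the distribution at its own name. It samples its label with the second uniform. If names in the view collide, or no isolated vertex exists, it outputs a default label.

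By Steps 1 and 2, this rule reproduces the joint law of the $m$ labeled balls up to $o(1)$. Given $G'$, the trees are independent, and each has expected objective at most $\mathrm{OPT}_r(\Psi)$. Hence
$$
\mathbb E\prod_{s\le m}\Psi(v_s)\le\mathrm{OPT}_r(\Psi)^m+o(1),
$$
and (1) completes the proof. ∎

## D Details for Community Detection

**Proof of Theorem 4.6.** Put
$$
\theta=\tfrac12(\kappa_-/\kappa_+)^2,\qquad g=\lceil10\theta^{-2}\log\Lambda\rceil,\qquad D=(L+1)g,\qquad c=\frac{\theta^2}{88\log(1+\kappa_+)} .
$$
Then $D\le22\theta^{-2}L\log\Lambda$, so Lemma A.1 applies. Fix $m$ and work under $Q_{m,D}$.

*Step 1. The input as a function of the boundary classes.* Let $\mathcal H$ consist of the named forest with its features, the types outside it, and the variables $\xi_{uv}$ for non-inner pairs. Given $\mathcal H$, the Transformer's input is a function of the classes $x$ at depth $D$.

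W.h.p. each vertex lies in at most $\log n$ pairs with $\xi_{uv}\le\kappa_+/n$. Each input token then depends on at most $K(1+\log n)\le k$ of these classes, so it is two-channel.

*Step 2. Generations are hiding projections.* Given $\mathcal H$, the law of the forest's classes is proportional to a product of nonnegative vertex factors and the edge factors $\kappa(\sigma_u,\sigma_v)$. The trees are therefore independent, and the classes form a Markov chain down each tree. The transition into a non-root vertex $v$ has the form
$$
\Pi_v(a,b)=\frac{\kappa(a,b)\,\beta_v(b)}{\sum_{b'}\kappa(a,b')\,\beta_v(b')}
$$
for a nonzero vector $\beta_v\ge0$. In particular, $\Pi_v(a,b)\ge\theta\,\Pi_v(a',b)$ for all $a,a',b$.

Generate the chain by independent choices at the vertices. With probability $\theta$, vertex $v$ is *reset*: its class is drawn from $\Pi_v(1,\cdot)$, whatever its parent's class. Otherwise it applies a random function to its parent's class. The value of this function at $a$ has law $(\Pi_v(a,\cdot)-\theta\Pi_v(1,\cdot))/(1-\theta)$.

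The choices in $g$ consecutive generations form a random projection. Its new variables are the classes at the top, and its blocks are their sets of descendants at the bottom. A bottom vertex survives if none of the $g$ vertices on its path is reset.

Take the top classes to be uniform, and condition on all classes in these generations. The resets are then independent. Each has probability $\theta\,\Pi_v(1,b)/\Pi_v(a,b)\ge\theta^2$, where $a$ and $b$ are the classes of the parent and of $v$. Each vertex thus survives with conditional probability at most $(1-\theta^2)^g\le\Lambda^{-10}$. Averaging gives the same bound when we condition only on the bottom classes. So the projection is $\Lambda^{-10}$-hiding.

*Step 3. One projection per layer.* Given $\mathcal H$, the forest supplies $L+1$ independent projections, which are also independent of the root classes. Apply Theorem 4.3 with the deepest $L$ of them, one for each layer. Except with probability $2Ln^{-20}$, all final states are two-channel functions of the classes at depth $g$.

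*Step 4. The last projection.* Let $\rho$ be the remaining projection, from the root classes to depth $g$. Fix a root $v_s$, and let $y\in[q]^m$ be uniform. The point $\rho(y)$ determines a leaf of the tree for $h^L_{v_s}$, with at most $k$ queried variables and with weights $w$. For every $y'$,
$$
\|p_{v_s}(\rho(y))-p_{v_s}(\rho(y'))\|_1\le2\cdot\mathbf 1[\text{a queried variable survives}]+\Lambda\sum_{t\text{ survives}}w_t .
$$
By the hiding property, the right side has expectation at most $(2k+1)\Lambda^{-10}=o(1)$. Hence the oscillation of $p_{v_s}$ over all root classes has expectation $o(1)$.

At a cost of $o(1)$, we may therefore replace $p_{v_s}$ by its value $\bar p_s$ at $y=(1,\dots,1)$. Given $\mathcal H$, the root classes are independent of each other and of $\bar p_1,\dots,\bar p_m$. Writing $\hat\sigma$ for the output labels, we get
$$
\mathbb E\prod_{s\le m}\mathbf 1[\hat\sigma_{v_s}=\sigma_{v_s}]
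\le\mathbb E\prod_{s\le m}\max_a\mathbb P(\sigma_{v_s}=a\mid\mathcal H)+o(1)
\le\mathrm{Acc}_\infty^m+o(1).
$$
For the last inequality, each posterior depends only on its own tree and features, which are part of a $D$-view, and the trees are independent. Now (1) completes the proof. ∎

## E Additional Related Work

**Restrictions.** Lemma B.1 adapts the switching lemma of Håstad (1986), and its proof follows Razborov's encoding argument as presented by Beame (1994). Random projections were developed by Rossman et al. (2015). Deducing low sensitivity from a switching lemma, as in Lemma C.1, goes back to Linial et al. (1993). Hahn (2020) applied restrictions to hard attention. The hiding condition, the weighted lemma and the diffuse channel are what allow us to treat softmax attention under broadcast noise.

**Planting and simulation.** Lemma A.1 is a version of the tree coupling of Mossel et al. (2015). Testing a computation on a small pattern planted in a random graph follows Rossman (2008). The rule in Appendix C.3 is a probabilistic form of the certificate re-embedding of Ye et al. (2025). It also resembles the simulation of non-local probes by Göös et al. (2016).
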